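# When are Linear Spectral GNNs Universal, and at What Degree?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear spectral Graph Neural Network (GNN) predicts $g(\hat L)XW$, with a learnable polynomial $g$ and a learnable matrix $W$. Wang and Zhang (2022) proved that it can produce every one-dimensional prediction on an $n$-node graph if the Laplacian spectrum is simple and the features miss no frequency. Their proof uses a filter of degree $n-1$. This paper removes these hypotheses and determines how far the degree can be lowered. We first give necessary and sufficient conditions for exact and for approximate universality, valid for all graphs, features and output dimensions. We then show that if filtering adds $\gamma$ dimensions to the set of predictions, the degree needed to reach that whole set lies between $\gamma$ and $2\gamma$. Under the original hypotheses, with features of rank $\rho$, degree $\min\{n-1,\,2(n-\rho)\}$ produces every prediction and degree $\min\{n-\lceil\rho/2\rceil,\,2(n-\rho)\}$ produces almost every prediction. Both bounds are attained for all $n$ and $\rho$, the second on weighted graphs. For features in general position, the least sufficient degree is $n-\rho$ or $n-\rho+1$.

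## 1. Introduction

Spectral GNNs apply polynomial filters of the graph Laplacian to transformed node features. The basic result on their expressive power is Theorem 4.1 of Wang and Zhang (2022), which we call the *WZ theorem*. It says that no nonlinearity is needed for universality when three conditions hold: the output is one-dimensional, no eigenvalue is repeated, and no frequency is missing from the features.

The theorem leaves two questions. First, what happens when its conditions fail? Benchmark graphs have many repeated eigenvalues (Lu et al., 2024), so this is the usual case. Second, how many propagation steps are needed? The WZ proof fixes $W$ and lets an interpolating polynomial do all the fitting. It gains nothing from having many features.

We answer both questions by letting $W$ depend on the target. Approximate universality turns out to be equivalent to one family of rank inequalities, which trades the three conditions against each other. Exact universality is equivalent to a stricter family (Theorem 4.1).

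Next, we bound the filter degree with no assumption on the graph or the features (Theorem 5.1). A parameter count gives a lower bound. We show that this count is always correct within a factor of two, that the factor two occurs, and that for features in general position the count is off by at most one for approximation. The worst case for approximation is governed by a Sylvester–Gallai theorem. Table 1 shows the results in the setting of the WZ theorem.

**Table 1.** Filter degree under the WZ hypotheses, with $\rho=\operatorname{rank}X$.

| | Every prediction | Almost every prediction |
|---|---|---|
| Sufficient (Wang and Zhang) | $n-1$ | $n-1$ |
| Sufficient, sharp in the worst case (Theorems 5.1, 5.2) | $\min\{n-1,\ 2(n-\rho)\}$ | $\min\{n-\lceil\rho/2\rceil,\ 2(n-\rho)\}$ |
| Sufficient in general position (Theorem 5.3) | $n-\rho+1$ | $n-\rho+1$ |
| Always necessary (Theorem 5.1) | $n-\rho$ | $n-\rho$ |

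## 2. Preliminaries

Consider an undirected graph on $n$ nodes with adjacency matrix $A$, degree matrix $D$ and normalized Laplacian $\hat L=I-D^{-1/2}AD^{-1/2}$. Nonnegative weights and self-loops are allowed. The feature matrix $X\in\mathbb R^{n\times d}$ has rank $\rho\ge1$.

Let $\sigma$ be the set of *distinct* eigenvalues of $\hat L$, and let $s=|\sigma|$. Let $P_\lambda$ be the orthogonal projector onto the eigenspace of $\lambda$. For $S\subseteq\sigma$, put
$$P_S=\sum_{\lambda\in S}P_\lambda,\qquad m(S)=\operatorname{rank}P_S,\qquad r(S)=\operatorname{rank}(P_SX).$$
Thus $m(S)$ counts the frequency components in $S$, and $r(S)\le m(S)$ is the rank of the features on them.

### 2.1. Linear GNNs and Their Predictions

Fix the output dimension $k$. Let $\mathcal E=\mathbb R^{n\times k}$, with the Frobenius inner product, and let $\mathcal V=\{XW: W\in\mathbb R^{d\times k}\}$. Then $\dim P_S\mathcal E=k\,m(S)$ and $\dim P_S\mathcal V=k\,r(S)$.

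**Definition 2.1.** The set of predictions of linear GNNs of degree $K$ is
$$\mathcal R_K=\{g(\hat L)XW:\ \deg g\le K,\ W\in\mathbb R^{d\times k}\},$$
and $\mathcal R=\bigcup_K\mathcal R_K$.

By interpolation, $\mathcal R=\mathcal R_{s-1}$. Models with one filter per output column, such as JacobiConv (Wang and Zhang, 2022), are covered by applying the case $k=1$ to each column.

### 2.2. Dimension and General Position

The sets $\mathcal R_K$ are semialgebraic, so they have a well-defined dimension. If such a set is dense in $\mathcal E$, it contains almost every point of $\mathcal E$. A property holds *generically* if it holds outside a proper algebraic subset.

We say that $X$ is in *general position* if $r(S)=\min\{m(S),\rho\}$ for all $S$. On a fixed graph, a generic $X\in\mathbb R^{n\times d}$ is in general position, with $\rho=\min\{n,d\}$.

## 3. Related Work

### 3.1. Universality of Spectral GNNs

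Besides the WZ theorem, Wang and Zhang (2022) show that some prediction is missed when $k\ge2$ and $\rho<n$ (their Proposition 4.2). They also show that random features can compensate for repeated eigenvalues (their Theorem D.2), by an argument that already adapts $W$ to the target. Lu et al. (2024) prove that only $s$ degrees of freedom are available when $W$ is fixed, and then modify the eigenvalues. G. Li et al. (2024) exhibit unreachable targets for several convolution schemes and propose a larger architecture.

Recent treatments of universality on a fixed graph keep the WZ hypotheses (Wang et al., 2026; Navuluru et al., 2026). Hordan et al. (2026) study a different problem, the approximation of functions across graphs. We know of no earlier necessary and sufficient condition for the model of Definition 2.1, and of no earlier sharp bound on its degree.

### 3.2. Bilinear Models and Products of Subspaces

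With a simple spectrum, a linear GNN has the form of the blind calibration model (Balzano and Nowak, 2007; Y. Li et al., 2016). That literature asks whether the parameters are unique, whereas we ask whether they exist. We borrow its device of linearizing the problem by inverting the gains.

The dimension formula in Proposition 4.2 is not new in substance. It is a Dilworth truncation (Lovász, 1977), and B. Li (2018) computed the dimension of the corresponding complex variety. Dimensions of coordinatewise products of complex subspaces are studied by Bernstein (2022) and Antolini et al. (2025). Over $\mathbb C$, a polynomial image of full dimension is dense. Over $\mathbb R$ it need not be, and Section 5 measures this difference.

## 4. Expressive Power of Linear GNNs

This section characterizes universality when the degree is unrestricted. Proofs are collected in Appendix B. Let
$$\mathcal M=\{\lambda\in\sigma:\ k\,m(\{\lambda\})\ge2\}.$$
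This is the set of repeated eigenvalues if $k=1$, and all of $\sigma$ if $k\ge2$.

**Theorem 4.1.** *The following hold for every graph, feature matrix and output dimension.*

*(a) Linear GNNs produce a generic prediction if*
$$k\,\big(m(S)-r(S)\big)<|S|\qquad\text{for every nonempty }S\subseteq\sigma.\tag{1}$$
*If (1) fails, all their predictions lie in a proper algebraic subset of $\mathcal E$.*

*(b) Linear GNNs produce every prediction if and only if $r(\mathcal M\cup\{\mu\})=m(\mathcal M\cup\{\mu\})$ for every $\mu\in\sigma$.*

In particular, every target can be approximated arbitrarily well if and only if (1) holds. The WZ theorem is the "if" direction of (b) for $\mathcal M=\emptyset$. We now revisit its three conditions.

### 4.1. Multidimensional Prediction

For $k\ge2$, part (b) reduces to $\rho=n$, in agreement with Wang and Zhang. Part (a) shows that this obstruction can be confined to a null set. With a simple spectrum and features in general position, one shared filter produces almost every $k$-dimensional prediction exactly when $\rho>n-n/k$.

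### 4.2. Multiple Eigenvalues

Repeated eigenvalues do not rule out universality. The triangle has eigenvalues $0,\frac32,\frac32$. With the indicator vectors of nodes 1 and 2 as features and $k=1$, condition (1) holds. The condition in (b) fails, and indeed $(0,2,1)^T$ is not produced.

Taking $S=\sigma$ in (1) shows that $\rho\ge n-s+1$ is necessary for $k=1$. The relevant statistic is therefore $n-s$, rather than the fraction of distinct eigenvalues that are repeated. For PubMed, Lu et al. (2024) report $n=19717$ and, numerically, $s=7595$. With these values even approximate universality needs rank $12123$, while the dataset has 500 features.

### 4.3. Missing Frequency Components

For $|S|=1$, condition (1) says that the projected features span the eigenspace. For larger $S$, it says that the $|S|-1$ ratios of filter values must cover the $k(m(S)-r(S))$ directions that the features lack. When they do not, the loss can be computed exactly.

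**Proposition 4.2.** *With the minimum taken over all partitions $\Pi$ of $\sigma$ into nonempty sets,*
$$\dim\mathcal R=\min_\Pi\sum_{S\in\Pi}\big(k\,r(S)+|S|-1\big).$$

### 4.4. Role of Random Features

**Corollary 4.3.** *For $X$ in general position, (1) is equivalent to $k(n-\rho)<s$.*

*Moreover, let $k=1$, let $X$ have independent standard Gaussian entries, and fix a target $z$ with $P_\lambda z\ne0$ for all $\lambda$. Then $z$ is produced with probability one if $d\ge n-s+1$, and with probability zero otherwise.*

Theorem D.2 of Wang and Zhang uses $n-s+|\mathcal M|$ random features. Corollary 4.3 gives the exact threshold.

## 5. Choice of Degree for Polynomial Filters

Let $K_{\rm ex}$ be the least $K$ with $\mathcal R_K=\mathcal R$. Let $K_{\rm ap}$ be the least $K$ for which $\mathcal R_K$ is dense in $\mathcal R$. We compare both with
$$\gamma=\dim\mathcal R-k\rho,$$
the number of dimensions that filtering adds to the graph-free model $XW$. Proposition 4.2 computes $\gamma$. We always have $0\le\gamma\le s-1$, and $\gamma=k(n-\rho)$ exactly when (1) holds.

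### 5.1. Arbitrary Graphs and Features

**Theorem 5.1.** *For every graph, feature matrix and output dimension,*
$$\gamma\le K_{\rm ap}\le K_{\rm ex}\le\min\{2\gamma,\ s-1\}\qquad\text{and}\qquad K_{\rm ap}\le\Big\lfloor\frac{s+\gamma}{2}\Big\rfloor .$$

The theorem does not assume universality. Whatever a linear GNN of any degree can produce, one of degree at most $2\gamma$ can produce as well. The proof factors a given filter into a low-degree polynomial and a second filter whose effect can be absorbed into $W$.

Under the WZ hypotheses, $\mathcal R=\mathcal E$, $s=n$ and $\gamma=n-\rho$. This gives the second and fourth rows of Table 1.

### 5.2. Sharpness

The upper bounds cannot be improved for any pair $(s,\gamma)$, even within the setting of the WZ theorem.

**Theorem 5.2.** *Let $k=1$ and $1\le\rho<n$.*

*(a) Every $n$-node graph with simple spectrum has features of rank $\rho$, with no missing frequency, for which $K_{\rm ex}=\min\{2(n-\rho),\,n-1\}$.*

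*(b) Some weighted $n$-node graph with simple spectrum has features of rank $\rho$, with no missing frequency, for which $K_{\rm ap}=\min\{2(n-\rho),\,n-\lceil\rho/2\rceil\}$.*

### 5.3. Features in General Position

The features in Theorem 5.2 are highly structured. For typical features, the lower bound is almost exact.

**Theorem 5.3.** *Let $X$ be in general position.*

*(a) We have $\gamma=\min\{k(n-\rho),\,s-1\}$ and $K_{\rm ap}\in\{\gamma,\gamma+1\}$. If $\binom{s-1}{\gamma}$ is odd, then $K_{\rm ap}=\gamma$.*

*(b) If $k=1$ and the spectrum is simple, the same conclusions hold for $K_{\rm ex}$.*

*(c) If in addition $n$ is odd and $\rho$ is even, then $K_{\rm ap}=K_{\rm ex}=\gamma+1$ for a nonempty open set of $X\in\mathbb R^{n\times\rho}$.*

For example, if $s$ is a power of two, every $\binom{s-1}{\gamma}$ is odd, so $K_{\rm ap}$ equals the parameter count. Part (c) shows that the extra degree cannot be dropped in general.

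## 6. Conclusion

We have replaced the sufficient conditions of the WZ theorem by necessary and sufficient ones, and its degree $n-1$ by sharp bounds. The results concern expressibility and give no control on the size of the parameters. Two questions remain open: whether unweighted graphs attain the bound in Theorem 5.2(b), and which features in general position need the extra degree when $\binom{s-1}{\gamma}$ is even.

## A. Existing Results

**Semialgebraic dimension** (Bochnak et al., 1998). Dimension does not increase under polynomial maps and adds under Cartesian products. It is unchanged by Euclidean or Zariski closure. The image of a polynomial map on a vector space has dimension equal to the largest rank of its differential.

**Rado's theorem** (Rado, 1942). Let $F_1,\dots,F_N$ be subspaces of a finite-dimensional real vector space, with $\dim\sum_{i\in J}F_i\ge|J|$ for all $J$. Then there are linearly independent vectors $f_i\in F_i$. Independence is the nonvanishing of some minor, so a generic choice works.

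**Elementary flats** (Bonnice and Edelstein, 1967, using Hansen, 1965; see Geelen and Kroeker, 2022, Corollary 1.1). Suppose a finite family of nonzero real vectors spans a space of dimension at least $2t-1$. Then it contains $t$ independent vectors such that every member of the family in their span is a multiple of one of them.

**Hopf's theorem** (Hopf, 1941). Let $\beta:\mathbb R^a\times\mathbb R^b\to\mathbb R^N$ be bilinear, with $\beta(x,y)\ne0$ whenever $x\neq 0$ and $y\ne0$. Then $\binom Ni$ is even for all $i$ with $N-b<i<a$.

**Lagrange interpolation.** Let $\mathcal P_K\subseteq\mathbb R^\sigma$ consist of the restrictions to $\sigma$ of polynomials of degree at most $K$. Put $\omega_\lambda=\prod_{\mu\in\sigma\setminus\{\lambda\}}(\lambda-\mu)^{-1}$. For $1\le j\le s-1$,
$$u\in\mathcal P_{s-1-j}\iff\sum_{\lambda\in\sigma}\omega_\lambda u_\lambda\,p(\lambda)=0\ \text{ for all polynomials }p\text{ of degree}<j.\tag{2}$$
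Indeed, $\sum_\lambda\omega_\lambda f(\lambda)$ is the coefficient of $x^{s-1}$ in the interpolant of $f$. This gives the forward implication, and both sides define spaces of dimension $s-j$.

We also use, without further comment, that a real affine space is not a finite union of proper affine subspaces.

## B. Proofs

For $u\in\mathbb R^\sigma$ and $Z\in\mathcal E$, write $u\cdot Z=\sum_\lambda u_\lambda P_\lambda Z$. Products and quotients in $\mathbb R^\sigma$ are coordinatewise, so $(gh)\cdot Z=g\cdot(h\cdot Z)$. In this notation,
$$\mathcal R_K=\{g\cdot Y:\ g\in\mathcal P_K,\ Y\in\mathcal V\},\qquad \mathcal R=\{u\cdot Y:\ u\in\mathbb R^\sigma,\ Y\in\mathcal V\}.$$
Let $b_\lambda(Z)$ be the class of $P_\lambda Z$ in $\mathcal E/\mathcal V$, and define
$$H_Z=\{h\in\mathbb R^\sigma:\ h\cdot Z\in\mathcal V\}=\Big\{h:\ \sum_\lambda h_\lambda b_\lambda(Z)=0\Big\}.$$

For $Y\in\mathcal V$, let $T_Y=\mathcal V+\operatorname{span}\{P_\lambda Y:\lambda\in\sigma\}$. If $u$ has no zero entry, the differential of $(u,Y)\mapsto u\cdot Y$ has image $u\cdot T_Y$. The largest rank is attained on a nonempty open set, hence at such a point. Since $\dim T_Y=k\rho+\operatorname{codim}H_Y$, we obtain
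$$\dim\mathcal R=\max_{Y\in\mathcal V}\dim T_Y,\qquad\gamma=\max_{Y\in\mathcal V}\operatorname{codim}H_Y.\tag{3}$$
For $Y\in\mathcal V$, the all-ones vector $\mathbf 1$ lies in $H_Y$. Hence $\gamma\le s-1$.

### B.1. Proof of Proposition 4.2

*Upper bound.* The set $P_S\mathcal R$ is a polynomial image of the product of the unit sphere of $\mathbb R^S$ with $P_S\mathcal V$. Therefore
$$\dim P_S\mathcal R\le k\,r(S)+|S|-1.\tag{4}$$
For any partition $\Pi$, the set $\mathcal R$ embeds in $\prod_{S\in\Pi}P_S\mathcal R$, which gives the upper bound.

*Lower bound.* We find a partition by the uncrossing argument of Edmonds (1970). Let $\sigma'=\{\lambda:P_\lambda X\ne0\}$, and let $f(S)=k\,r(S)-1$, a submodular function. Choose a coordinatewise maximal $a\in\mathbb Z_{\ge0}^{\sigma'}$ such that
$$a(S):=\sum_{\lambda\in S}a_\lambda\le f(S)\quad\text{for all nonempty }S\subseteq\sigma'.$$
The zero vector is feasible, so $a$ exists. Call $S$ *tight* if equality holds. By maximality, each $\lambda\in\sigma'$ lies in a tight set. If two tight sets $S,T$ intersect, their union is tight, because
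$$a(S\cup T)=a(S)+a(T)-a(S\cap T)\ge f(S)+f(T)-f(S\cap T)\ge f(S\cup T).$$
So the maximal tight sets partition $\sigma'$. Add the singletons of $\sigma\setminus\sigma'$, each of which contributes zero. The resulting partition of $\sigma$ has value $a(\sigma')+|\sigma'|$. It remains to find $Y$ with $\dim T_Y$ at least this large.

Let $F_\lambda\subseteq\mathcal V^*$ consist of the functionals $\langle N,\cdot\rangle$ with $N\in P_\lambda\mathcal E$. Then $\dim\sum_{\lambda\in S}F_\lambda=k\,r(S)\ge a(S)+1$ for nonempty $S\subseteq\sigma'$. For each $\mu\in\sigma'$, Rado's theorem therefore applies to the list with $a_\lambda$ copies of every $F_\lambda$ and one extra copy of $F_\mu$.

Choose generic $N_{\lambda,0},\dots,N_{\lambda,a_\lambda}\in P_\lambda\mathcal E$ for $\lambda\in\sigma'$, and define
$$\Psi:\mathcal E\to\mathbb R^{a(\sigma')},\qquad\Psi(Z)=\big(\langle N_{\lambda,i},Z\rangle\big)_{\lambda\in\sigma',\ 1\le i\le a_\lambda}.$$
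Then $\Psi$ maps $\mathcal V$ onto $\mathbb R^{a(\sigma')}$, and no $\langle N_{\mu,0},\cdot\rangle$ vanishes identically on $\mathcal V\cap\ker\Psi$. Pick $Y\in\mathcal V\cap\ker\Psi$ at which none of them vanishes. The vectors $P_\lambda Y$, $\lambda\in\sigma'$, are nonzero, mutually orthogonal, and in $\ker\Psi$. Rank–nullity for $\Psi$ on $T_Y$ gives $\dim T_Y\ge a(\sigma')+|\sigma'|$. Now apply (3). ∎

### B.2. Proof of Theorem 4.1

**(a)** Condition (1) is equivalent to $k\,r(S)+|S|-1\ge k\,m(S)$ for all nonempty $S$. If it fails for some $S$, then (4) gives $\dim P_S\mathcal R<\dim P_S\mathcal E$. Hence $\dim\mathcal R<kn$, and the Zariski closure of $\mathcal R$ is proper.

Suppose (1) holds. Every partition has value at least $kn$, so $\dim\mathcal R=kn$. By (3), there is $Y\in\mathcal V$ for which the vectors $b_\lambda(Y)$ span $\mathcal E/\mathcal V$. They sum to zero, so any $s-1$ of them still span.

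The maps $b_\lambda$ are linear on $\mathcal E$, and spanning is the nonvanishing of some minor. Thus, for generic $Z\in\mathcal E$, any $s-1$ of the $b_\lambda(Z)$ span. For such $Z$, each $b_\mu(Z)$ is a combination of the others, so no coordinate vanishes identically on $H_Z$. Choose $h\in H_Z$ with no zero entry. Then $Z=(1/h)\cdot(h\cdot Z)\in\mathcal R$.

**(b)** The condition says that $P_S\mathcal V=P_S\mathcal E$ for each $S=\mathcal M\cup\{\mu\}$.

Suppose it holds, and let $Z\in\mathcal E$. The affine space $\{Y\in\mathcal V:P_{\mathcal M}Y=P_{\mathcal M}Z\}$ is nonempty. For $\mu\notin\mathcal M$, the map $Y\mapsto P_\mu Y$ does not vanish identically on it. Choose $Y$ in this space with $P_\mu Y\ne0$ for all $\mu\notin\mathcal M$. For these $\mu$, the space $P_\mu\mathcal E$ is a line, so $P_\mu Z=u_\mu P_\mu Y$ for some $u_\mu$. Setting $u_\lambda=1$ on $\mathcal M$ gives $Z=u\cdot Y$.

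Suppose it fails for $S=\mathcal M\cup\{\mu\}$. Then some nonzero $N\in P_S\mathcal E$ is orthogonal to $\mathcal V$. Choose $\nu$ with $P_\nu N\ne0$, taking $\nu=\mu$ if possible. For each $\lambda\ne\nu$, either $P_\lambda N=0$ or $\dim P_\lambda\mathcal E\ge2$. So there is a nonzero $Z_\lambda\in P_\lambda\mathcal E$ orthogonal to $N$. Let $Z=P_\nu N+\sum_{\lambda\ne\nu}Z_\lambda$. If $Z=u\cdot Y$ with $Y\in\mathcal V$, then $u$ has no zero entry, and
$$0=\langle N,Y\rangle=\langle N,(1/u)\cdot Z\rangle=\|P_\nu N\|^2/u_\nu\ne0 .$$
Hence $Z\notin\mathcal R$. ∎

### B.3. Proof of Corollary 4.3

The inequality $k(n-\rho)<s$ is (1) for $S=\sigma$. Assume it, and let $S$ be nonempty. If $m(S)\le\rho$, the left side of (1) is zero. Otherwise, since $n-m(S)\ge s-|S|$,
$$k(m(S)-\rho)\le k(n-\rho)-(s-|S|)<|S|.$$

For the second claim, let $\mathcal X_z\subseteq\mathbb R^{n\times d}$ be the set of feature matrices that produce $z$. The set of pairs $(X,z)$ with $X\in\mathcal X_z$ is semialgebraic, hence measurable. By Theorem 4.1(a) and Fubini's theorem, for almost every $z$ the set $\mathcal X_z$ has full Lebesgue measure if $d\ge n-s+1$, and measure zero otherwise.

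If $z$ and $z'$ both have nonzero projection on every eigenspace, then $z'=Gz$ for some invertible $G$ commuting with $\hat L$. It follows that $\mathcal X_{z'}=G\mathcal X_z$. The conclusion therefore holds for every such $z$. ∎

### B.4. Proof of Theorem 5.1

The main step is a factorization lemma. Write $\mathcal P_KH=\{gh:g\in\mathcal P_K,\ h\in H\}$.

**Lemma B.1.** *Let $H\subseteq\mathbb R^\sigma$ be a subspace of codimension $c$ containing a vector with no zero entry.*

1. *$\mathcal P_KH=\mathbb R^\sigma$ for $K=\min\{2c,\,s-1\}$.*
2. *$\mathcal P_KH$ is dense in $\mathbb R^\sigma$ for $K=\lfloor(s+c)/2\rfloor$.*
3. *Suppose every nonzero vector of $H$ has at least $c+1$ nonzero entries. Then $\mathcal P_{c+1}H=\mathbb R^\sigma$. If also $\binom{s-1}{c}$ is odd, then $\mathcal P_cH=\mathbb R^\sigma$.*

*Proof.* Write $H=\{h:\sum_\lambda h_\lambda b_\lambda=0\}$, where the vectors $b_\lambda$ span $\mathbb R^c$, and let $B\subseteq\sigma$ index a basis among them. The coordinates of $h\in H$ outside $B$ can be prescribed freely, and they determine $h$. Hence $H$ has a basis $(e^\mu)_{\mu\notin B}$, where $e^\mu$ is supported in $B\cup\{\mu\}$ and $e^\mu_\mu=1$.

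*Claim.* If some $h^0\in H$ has support $C\supseteq B$, then $\mathcal P_{|C|}H=\mathbb R^\sigma$.

To prove this we linearize at a point mapped to zero, a device from real pole placement due to X. A. Wang (see Rosenthal et al., 1995). Let $g^0(x)=\prod_{\lambda\in C}(x-\lambda)$, so that $g^0h^0=0$ on $\sigma$. The multiplication map $\mathcal P_{|C|}\times H\to\mathbb R^\sigma$ has differential
$$(g,h)\mapsto gh^0+g^0h$$
at $(g^0,h^0)$. By interpolation, the first term ranges over all vectors supported in $C$. Since $C\supseteq B$, the second ranges over all vectors supported outside $C$. So the differential is onto, and $\mathcal P_{|C|}H$ contains a neighborhood of $0$. This set is closed under scaling, which proves the claim.

*Part 1.* Degree $s-1$ suffices by interpolation. For each $\lambda\in B$, some $e^\mu$ is nonzero at $\lambda$, because no coordinate vanishes identically on $H$. Select one such $e^\mu$ for each $\lambda\in B$. A generic combination of the selected vectors has support $C\supseteq B$ with $|C|\le2c$. Apply the claim. (If $c=0$, take $h^0=0$.)

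*Part 2.* Let $t=\lceil(s-c)/2\rceil$, so that $K=s-t$ and $\dim H\ge2t-1$. If $t=1$, interpolation suffices, so assume $t\ge2$.

The coordinate functionals $h\mapsto h_\lambda$ are nonzero on $H$ and span $H^*$. The theorem on elementary flats gives independent functionals $\ell_1,\dots,\ell_t$ and a decomposition $\sigma=F_1\sqcup\dots\sqcup F_t\sqcup C$, with every $F_j$ nonempty, such that:

- for $\lambda\in F_j$, we have $h_\lambda=a_\lambda\ell_j(h)$ on $H$, with $a_\lambda\ne0$;
- for $\lambda\in C$, the functional $h\mapsto h_\lambda$ lies outside the span of the $\ell_j$.

Choose $h^0\in\bigcap_j\ker\ell_j$ with $h^0_\lambda\ne0$ for all $\lambda\in C$. Choose $h^1,\dots,h^t\in H$ with $\ell_i(h^j)=\delta_{ij}$. For $y\in(\mathbb R\setminus\{0\})^t$, put
$$h(\varepsilon,y)=h^0+\varepsilon\sum_{j=1}^t h^j/y_j\in H .$$
Then $h_\lambda(\varepsilon,y)=\varepsilon a_\lambda/y_j$ for $\lambda\in F_j$.

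For $u\in\mathbb R^\sigma$, define a $(t-1)\times t$ matrix $M$ by
$$M_{ij}=\sum_{\lambda\in F_j}\omega_\lambda\lambda^iu_\lambda/a_\lambda,\qquad 0\le i\le t-2,\quad 1\le j\le t.$$
Each maximal minor of $M$ is a nonzero polynomial in $u$. To see this, let $u$ have exactly one nonzero entry in each $F_j$; the minor is then a nonzero multiple of a Vandermonde determinant. Fix a generic $u$, so that no maximal minor vanishes. Then $M$ has rank $t-1$, and by Cramer's rule its kernel is spanned by a vector $y^*$ with no zero entry.

Consider the equations
$$\sum_{j=1}^tM_{ij}y_j+\varepsilon\sum_{\lambda\in C}\frac{\omega_\lambda\lambda^iu_\lambda}{h_\lambda(\varepsilon,y)}=0,\qquad0\le i\le t-2.\tag{5}$$
Their left sides are smooth near $(\varepsilon,y)=(0,y^*)$ and vanish at that point. Their derivative in $y$ there is the surjective matrix $M$. By the implicit function theorem, (5) has a solution $y$ near $y^*$ for every small $\varepsilon\ne0$.

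For this solution, $h=h(\varepsilon,y)$ has no zero entry. Dividing (5) by $\varepsilon$ gives $\sum_{\lambda\in\sigma}\omega_\lambda\lambda^iu_\lambda/h_\lambda=0$ for $0\le i\le t-2$. By (2), $u/h\in\mathcal P_{s-t}$. Thus a generic $u$ lies in $\mathcal P_KH$.

*Part 3.* By hypothesis, each $e^\mu$ has support exactly $B\cup\{\mu\}$. The claim gives $\mathcal P_{c+1}H=\mathbb R^\sigma$.

A nonzero $g\in\mathcal P_c$ has at most $c$ zero entries, so $gh\ne0$ for every nonzero $h\in H$. Suppose $u\notin\mathcal P_cH$. Then $u\ne0$, and no nonzero multiple of $u$ lies in $\mathcal P_cH$. So multiplication induces a bilinear map $\mathcal P_c\times H\to\mathbb R^\sigma/\mathbb Ru$ that is nonzero on all pairs of nonzero vectors. Hopf's theorem with $a=c+1$, $b=s-c$ and $N=s-1$ shows that $\binom{s-1}{c}$ is even. ∎

We now prove the theorem. Let $Z=u\cdot Y\in\mathcal R$, with $Y\in\mathcal V$. The space $H_Y$ contains $\mathbf 1$, and by (3) it has codimension at most $\gamma$. By part 1 of the lemma, $u=gh$ with $h\in H_Y$ and $\deg g\le\min\{2\gamma,s-1\}$. Then
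$$Z=g\cdot(h\cdot Y)\quad\text{and}\quad h\cdot Y\in\mathcal V,$$
which proves the bound on $K_{\rm ex}$.

By part 2, $u$ is also a limit of products $gh$ with $h\in H_Y$ and $\deg g\le\lfloor(s+\gamma)/2\rfloor$. The corresponding predictions converge to $Z$, which proves the bound on $K_{\rm ap}$. The inequality $K_{\rm ap}\le K_{\rm ex}$ holds by definition.

Finally, $\mathcal R_K$ is a polynomial image of the product of the unit sphere of $\mathcal P_K$ with $\mathcal V$. Its closure thus has dimension at most $K+k\rho$. If this closure contains $\mathcal R$, then $K\ge\gamma$. ∎

### B.5. Proof of Theorem 5.2

With $k=1$ and a simple spectrum, we identify each signal with its vector of Fourier coefficients. Then $\mathcal V\subseteq\mathbb R^\sigma$ and $\mathcal R_K=\mathcal P_K\mathcal V$. Every $\rho$-dimensional subspace arises as $\mathcal V$ for some $X$ of rank $\rho$. In both examples below, no coordinate vanishes identically on $\mathcal V$. So no frequency is missing, $\mathcal R=\mathbb R^\sigma$, and $\gamma=n-\rho$. By Theorem 5.1, only the lower bounds need proof.

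**(a)** Choose $\sigma'\subseteq\sigma$ of size $n'=\min\{2\gamma+1,n\}$. Split $\sigma'$ into $n'-\gamma-1\ge0$ pairs and one more block $B$, of size $2\gamma+2-n'\ge1$. Make each element of $\sigma\setminus\sigma'$ a block by itself. There are $\rho$ blocks in total. Let $\mathcal V$ consist of the vectors that are constant on each block.

Let $\omega'_\lambda$ be the Lagrange weights of $\sigma'$. Choose a target $z$ such that $\omega'_\lambda z_\lambda$ takes the values $1,-1$ on each pair and the value $1$ on $B$. Suppose $z=gv$ with $v\in\mathcal V$. Then $v$ has no zero on $\sigma'$. Writing $v_B$ for its value on $B$, the pairs cancel and we get
$$\sum_{\lambda\in\sigma'}\omega'_\lambda g(\lambda)=\sum_{\lambda\in\sigma'}\frac{\omega'_\lambda z_\lambda}{v_\lambda}=\frac{|B|}{v_B}\ne0 .$$
By (2) applied to $\sigma'$, we have $\deg g\ge n'-1=\min\{2\gamma,n-1\}$.

**(b)** Let $q=\min\{\gamma,\lfloor\rho/2\rfloor\}$ and $t=\rho-q$. Then $1\le t<n$, and the claimed value of $K_{\rm ap}$ is $\gamma+q=n-t$. We construct an open set of targets missed by degree $n-t-1$. The features are modeled on direct sums of three-point lines, the extremal example for elementary flats (Motzkin, 1951; see Geelen and Kroeker, 2022).

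*The features.* Since $q\le t$ and $t+2q\le n$, we can split $\{1,\dots,n\}$ into nonempty blocks $B_1,\dots,B_t$, the first $q$ of size at least three. Let $\mathcal V$ consist of the vectors that have the form
$$(\alpha,\ \beta,\ \alpha+\beta,\ \dots,\ \alpha+\beta)$$
on each of the first $q$ blocks and are constant on each other block. Different blocks have independent parameters, so $\dim\mathcal V=t+q=\rho$.

Let $y\in\mathbb R^n$ equal $\big(1,1,\frac{-1}{|B_j|-2},\dots,\frac{-1}{|B_j|-2}\big)$ on $B_j$ for $j\le q$, and $1$ elsewhere. If $v\in\mathcal V$ has no zero entry, then $\xi=y/v$ satisfies
$$\Big|\sum_{i\in B_j}\xi_i\Big|\ge\frac12\sum_{i\in B_j}|\xi_i|\qquad\text{for all }j.\tag{6}$$
This is clear for $j>q$. For $j\le q$, put $\theta=\alpha+\beta$. Then
$$\Big|\frac1\alpha+\frac1\beta-\frac1\theta\Big|=\frac{\alpha^2+\beta^2+\theta^2}{2|\alpha\beta\theta|}\ge\frac{|\beta\theta|+|\alpha\theta|+|\alpha\beta|}{2|\alpha\beta\theta|}=\frac12\Big(\frac1{|\alpha|}+\frac1{|\beta|}+\frac1{|\theta|}\Big).$$

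*The spectrum.* Let $\tau_j=(j-1)/t$, and let $p_1,\dots,p_t$ be the polynomials of degree less than $t$ with $p_j(\tau_l)=\delta_{jl}$. Let $\chi_{ij}$ be $1$ if $i\in B_j$ and $0$ otherwise. Choose distinct $\lambda_1,\dots,\lambda_n\in[0,1]$, one of them zero, with $\lambda_i$ close to $\tau_j$ for $i\in B_j$. If they are close enough, then for all $\eta$ in a small open neighborhood of $\mathbf 1$,
$$\sum_{j=1}^t\big|\chi_{ij}-\eta_ip_j(\lambda_i)\big|<\frac12\qquad\text{for all }i.\tag{7}$$

*The targets.* As $\eta$ varies, the vectors $z$ with $z_i=\eta_iy_i/\omega_{\lambda_i}$ fill an open set and have no zero entry. Suppose $z=gv$ with $\deg g\le n-t-1$ and $v\in\mathcal V$. Then $v$ has no zero entry; put $\xi=y/v$. By (2), $\sum_i\eta_i\xi_ip_j(\lambda_i)=0$ for every $j$. Now (6) and (7) give the contradiction
$$\frac12\|\xi\|_1\le\sum_j\Big|\sum_i\chi_{ij}\xi_i\Big|=\sum_j\Big|\sum_i\big(\chi_{ij}-\eta_ip_j(\lambda_i)\big)\xi_i\Big|<\frac12\|\xi\|_1 .$$

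*The graph.* It remains to realize the spectrum, which we do by the classical Lanczos construction. Let $\Theta=\operatorname{diag}(1-\lambda_i)$, and orthonormalize the basis $\mathbf 1,\Theta\mathbf 1,\dots,\Theta^{n-1}\mathbf 1$. In the new basis, $\Theta$ becomes a symmetric tridiagonal matrix $J$ with positive entries next to the diagonal. Its diagonal is nonnegative, since $\Theta$ is positive semidefinite. Its largest eigenvalue is $1$, so the Perron–Frobenius theorem gives a positive vector $\psi$ with $J\psi=\psi$.

The matrix $A=\operatorname{diag}(\psi)\,J\operatorname{diag}(\psi)$ is the adjacency matrix of a weighted path with self-loops, and its degrees are $\psi_i^2$. Hence $\hat L=I-J$, which has eigenvalues $\lambda_1,\dots,\lambda_n$. ∎

### B.6. Proof of Theorem 5.3

Let $c=k(n-\rho)=\dim\mathcal E/\mathcal V$.

**(a)** Suppose first that $c\ge s$, and consider any partition in Proposition 4.2. If $r(S)=m(S)$ for all parts, its value is at least $kn\ge k\rho+s$. Otherwise some part has $r(S)=\rho$ and contributes $k\rho+|S|-1$, while every other part contributes at least its size. In both cases the value is at least $k\rho+s-1$. So $\gamma=s-1$, and Theorem 5.1 gives $K_{\rm ap}=K_{\rm ex}=\gamma$.

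Now let $c<s$. By Corollary 4.3, condition (1) holds, so $\gamma=c$. For $T\subseteq\sigma$, the image of $P_T\mathcal E$ in $\mathcal E/\mathcal V$ has dimension
$$k\,m(T)+k\,r(\sigma\setminus T)-k\rho=\min\{c,\ k\,m(T)\}.$$
This is at least $|T|$ whenever $|T|\le c$. By Rado's theorem, for generic $Z\in\mathcal E$, any $c$ of the vectors $b_\lambda(Z)$ are independent.

For such $Z$, the space $H_Z$ has codimension $c$, and its nonzero vectors have at least $c+1$ nonzero entries. Any $c+1$ of the $b_\lambda(Z)$ are dependent, so every set of $c+1$ coordinates is the support of a vector in $H_Z$. Hence $H_Z$ contains a vector with no zero entry. By part 3 of Lemma B.1, $\mathbf 1=gh$ with $h\in H_Z$ and $\deg g\le c+1$. If $\binom{s-1}{c}$ is odd, we can take $\deg g\le c$. So $Z=g\cdot(h\cdot Z)$ is produced at the stated degree. The lower bound is in Theorem 5.1.

**(b)** Use Fourier coordinates as in B.5. General position means that a nonzero $v\in\mathcal V$ has at most $\rho-1$ zero entries, hence at least $c+1$ nonzero ones. No coordinate vanishes identically on $\mathcal V$. Apply part 3 of Lemma B.1 with $H=\mathcal V$.

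**(c)** Here $\gamma=n-\rho$ is odd. Choose $X\in\mathbb R^{n\times\rho}$ with $\mathcal V=\mathcal P_{\rho-1}$ in Fourier coordinates. This $X$ is in general position. Let $z_\lambda=(1+\lambda^2)^{(n-1)/2}$.

Take nonzero polynomials $g$ and $v$ of degrees at most $\gamma$ and $\rho-1$. Their product is nonzero and has degree at most $n-1$. If it agreed with a multiple of $z$ on the $n$ points of $\sigma$, it would be a nonzero multiple of $(1+x^2)^{(n-1)/2}$ as a polynomial. Then $g$ would have degree exactly $\gamma$, which is odd, and so would have a real root. This is impossible.

Thus $g(\hat L)Xw\notin\mathbb Rz$ for all unit vectors $g\in\mathcal P_\gamma$ and $w\in\mathbb R^\rho$. By compactness of the two spheres, this remains true for all $(X',z')$ near $(X,z)$. So for every $X'$ near $X$, the set $\mathcal R_\gamma$ misses a neighborhood of $z$. Such $X'$ are still in general position and have $\mathcal R=\mathcal E$. Hence $K_{\rm ap}>\gamma$, and (b) gives $K_{\rm ap}=K_{\rm ex}=\gamma+1$. ∎
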